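\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\textsf{\upshape E}}
\newcommand{\prob}{\textsf{\upshape Pr}}
\newcommand{\Nmin}{N_{\min}}
\newcommand{\Nmax}{N_{\max}}

\begin{document}

\title{A Simple Direct Proof of the Short-Side Advantage\\[2mm] in Random Matching Markets with One Extra Doctor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a matching market with $n+1$ doctors and $n$ hospitals whose preference lists are complete, independent and uniformly random. It is known that, with probability tending to one, doctor-proposing deferred acceptance gives the hospitals partners of average rank $\Theta(\log n)$ and the doctors partners of average rank $\Theta(n/\log n)$. We give a short, elementary proof of these upper and lower bounds that analyzes only the doctor-proposing algorithm. The main step compares hospitals two at a time. A fair coin decides which of the two a doctor approaches first, so one of them cannot receive many proposals unless the other does too. A brief additional argument recovers the known leading constants.
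\end{abstract}

\section{Introduction}

This paper concerns the effect of one extra doctor on the deferred-acceptance algorithm when preference lists are complete, independent and uniformly random. With $n$ agents on each side, it pays to propose: proposing doctors obtain partners of average rank about $\log n$, against about $n/\log n$ for the hospitals~\cite{Wil72,Pit89}. Ashlagi, Kanoria and Leshno~\cite{AKL17} discovered that with $n+1$ doctors and $n$ hospitals the two sides exchange these ranks, although the doctors still propose. This is called the \emph{short-side advantage}.

Several proofs are available. The original one starts from the algorithm in which the short side proposes. Pittel~\cite{Pit19} obtained sharp two-sided estimates from multidimensional integrals. Cai and Thomas~\cite{CT22} gave a short proof of one part of the result, a lower bound on the expected rank of the long side. Mauras, Pra\l{}at and Vetta~\cite{MPV25} then analyzed the doctor-proposing algorithm itself, using a union bound over exponentially many ways of distributing the proposals among the doctors.

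We give a simpler proof of the main theorem of~\cite{MPV25}, including all four bounds, each with probability tending to one. It also follows the doctor-proposing algorithm, and it consists of four short observations about shuffled cards and fair coins. A fifth observation, which that theorem does not need, shows that the two average ranks are asymptotic to $\log n$ and $n/\log n$. Thus a direct proof need not lose anything in the constants.

\bigskip

Section~\ref{sec:background} recalls the algorithm and the model. Section~\ref{sec:result} compares our approach with earlier ones, states the result and outlines the argument. The proof is in Section~\ref{sec:proof}.

\section{Background}\label{sec:background}

\subsection{The Stable Matching Problem}

Let $D$ be a set of $n+1$ doctors and $H$ a set of $n$ hospitals, and write $[m]=\{1,\dots,m\}$. The preferences of a doctor $d$ are given by a bijection $r_d\colon H\to[n]$, and those of a hospital $h$ by a bijection $r_h\colon D\to[n+1]$. These values are called \emph{ranks}, and rank $1$ is best. In a matching $\mu$, the partner of an agent $x$ is $\mu(x)$. We write $\mu(x)=\emptyset$ if $x$ has no partner, which is its least preferred outcome. The matching is \emph{stable} if no doctor and hospital both prefer each other to what $\mu$ gives them.

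\subsection{The Deferred-Acceptance Algorithm}\label{sec:da}

The doctor-proposing algorithm of Gale and Shapley~\cite{GS62} repeats the following step for as long as possible. An unmatched doctor who has not yet tried every hospital proposes to the best hospital it has not tried. That hospital keeps the best doctor to have proposed to it so far. If it already held a doctor, it therefore \emph{rejects} either that doctor or the new one.

The output is stable and does not depend on the order of the proposals~\cite{GS62,MW71}, so we always let the first eligible doctor in some fixed order propose. Since doctors outnumber hospitals, some doctor ends up unmatched. That doctor has been rejected by all $n$ hospitals. In particular, every hospital ends up matched.

\subsection{The Random Matching Model}

In the \emph{random matching model}, the $2n+1$ bijections $r_d$ and $r_h$ are independent and uniformly distributed. An event holds \emph{asymptotically almost surely} (a.a.s.) if its probability tends to $1$ as $n\to\infty$. Logarithms are natural.

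\section{Our Result}\label{sec:result}

The doctor-proposing algorithm is awkward to analyze because it stops only when one doctor has exhausted its list, and this seems to require following every doctor's history. Cai and Thomas~\cite{CT22} avoid the difficulty by letting the short side propose. They combine list truncation, the rural hospital theorem and a coupon-collector computation to show that an agent on the long side has expected rank $\Omega(n/\log n)$. For comparison, Lemmas~\ref{lem:max} and~\ref{lem:coins} below already give this lower bound on the average rank a.a.s., and hence in expectation. They use no structural facts about stable matchings.

Our plan comes from Mauras, Pra\l{}at and Vetta~\cite{MPV25}, the closest earlier work. They use the unmatched doctor to show that some hospitals receive many proposals, and then deduce that almost all hospitals do. They work with sets of $\Theta(\log n)$ hospitals, because their second step must survive a union bound over the numbers of proposals made by the individual doctors. We replace that step, which is most of their proof, by a coin-tossing comparison of two hospitals (Observation~3). We have not seen this comparison used before. With it, a single hospital with many proposals is enough, and the first step shrinks to a few lines (Observation~2).

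Two further ideas are borrowed. Drawing a hospital's ranks before knowing which doctors will get them (Observation~1) is the principle of deferred decisions~\cite{KMP90}, in essentially the form used in~\cite{MPV25}. Ending the algorithm by a run of consecutive rejections (Observation~4) is an idea used for short preference lists by Kanoria, Min and Qian~\cite{KMQ21} and by Potukuchi and Singh~\cite{PS24}. Here it supplies the upper bound for the doctors and the lower bound for the hospitals. The argument written out in~\cite{MPV25} addresses the other two bounds.

\subsection{Statement of the Result}

Let $\mu$ be the output of the doctor-proposing algorithm. The average ranks that the two sides give to their partners are
\[
A_H(\mu)=\frac1n\sum_{h\in H}r_h(\mu(h))
\qquad\text{and}\qquad
A_D(\mu)=\frac1{n+1}\sum_{d\in D}r_d(\mu(d)).
\]
For the unmatched doctor we set $r_d(\emptyset)=n$. Any other value between $0$ and $n+1$ would change $A_D(\mu)$ by at most $1$. The following is the main theorem of~\cite{MPV25}.

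\begin{theorem}\label{thm:main}
In the random matching model with $n+1$ doctors and $n$ hospitals, the output $\mu$ of the doctor-proposing deferred-acceptance algorithm a.a.s.\ satisfies
\[
A_H(\mu)=\Theta(\log n)
\qquad\text{and}\qquad
A_D(\mu)=\Theta\left(\frac{n}{\log n}\right).
\]
\end{theorem}

After proving it, we use the same tools to find the constants.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, a.a.s.\ every hospital receives $(1+o(1))\,n/\log n$ proposals, and
\[
A_H(\mu)=(1+o(1))\log n
\qquad\text{and}\qquad
A_D(\mu)=(1+o(1))\frac{n}{\log n}.
\]
\end{theorem}

These constants are known~\cite{AKL17,Pit19}. Those papers also treat larger imbalances and all stable matchings, which we do not consider.

\subsection{Sketch of the Argument}

Let $N_h$ be the total number of proposals that hospital $h$ receives, and let $\Nmin$ and $\Nmax$ be the least and greatest of these numbers. Doctor $d$ makes exactly $r_d(\mu(d))$ proposals, so
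\begin{equation}\label{eq:count}
A_D(\mu)=\frac1{n+1}\sum_{h\in H}N_h .
\end{equation}
The best of $k$ proposers has rank about $n/k$ on average (Observation~1). It is therefore enough to show that every $N_h$ has order $n/\log n$.

A doctor facing about $k$ competitors at each hospital loses everywhere with probability about $e^{-n/k}$, which equals $1/n$ when $k=n/\log n$. Accordingly, the algorithm is unlikely to stop while \emph{all} hospitals are well below this level (Observation~2), and it stops soon after \emph{all} hospitals are well above it (Observation~4). This bounds $\Nmax$ from below and $\Nmin$ from above. The coins connect the two bounds, at the cost of a factor of $3$ (Observation~3).

\section{The Direct Proof}\label{sec:proof}

\subsection{Concentration Inequalities}

Besides the inequalities of Markov and Chebyshev, we need only Hoeffding's inequality~\cite{Hoe63}. If $X$ is binomial with $m\ge1$ trials and $t\ge0$, then
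\begin{equation}\label{eq:hoeffding}
\prob\bigl(X\le \E(X)-t\bigr)\le e^{-2t^2/m}
\qquad\text{and}\qquad
\prob\bigl(X\ge \E(X)+t\bigr)\le e^{-2t^2/m}.
\end{equation}

\subsection{Observation 1}

Give each hospital a uniformly shuffled deck of cards numbered $1,\dots,n+1$, independently of the other decks and of the doctors' lists. The first time we wish to know a rank $r_h(d)$, we deal the next card of $h$'s deck to $d$ and take its number as the rank. Given everything revealed so far, an unrevealed rank is uniform among the numbers that $h$ has not used, and so is the next card. Hence this procedure generates the random matching model, even if we choose the order of the pairs $(h,d)$ as we go. Unless stated otherwise, a doctor gets its card from $h$ when it proposes to $h$.

\begin{lemma}\label{lem:ranks}
Let $a=a(n)$ and $b=b(n)$ be positive integers with $a\le b=o(n)$. If a.a.s.\ $a\le\Nmin\le\Nmax\le b$, then a.a.s.
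\[
(1-o(1))\,\frac{n}{b+1}\le A_H(\mu)\le(1+o(1))\,\frac{n}{a+1}.
\]
\end{lemma}

\begin{proof}
Let $M_h(k)$ be the smallest of the top $k$ cards of $h$'s deck, and let $M(k)=\frac1n\sum_h M_h(k)$. Since $r_h(\mu(h))=M_h(N_h)$, a.a.s.\ $M(b)\le A_H(\mu)\le M(a)$.

Take $k\in\{a,b\}$. The variables $M_h(k)$ are independent. Each is the minimum of a uniform $k$-subset of $[n+1]$, so its mean is $m_k=(n+2)/(k+1)$, which tends to infinity. Each is at most $n+1$, so its second moment is at most $(n+1)m_k$. Thus $M(k)$ has mean $m_k$ and variance at most $2m_k=o(m_k^2)$. By Chebyshev's inequality, a.a.s.\ $M(k)=(1+o(1))m_k$.
\end{proof}

The next three lemmas reveal the preferences in different orders. Each bounds the probability of an event in the same model, so the bounds may be combined.

\subsection{Observation 2}

A doctor is unlikely to be rejected everywhere unless some hospital has many proposers. Theorem~\ref{thm:main} needs only the case $j=n$ of the following lemma.

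\begin{lemma}\label{lem:max}
For every doctor $d$ and all $j,k\in[n]$,
\[
\prob\bigl(d\text{ is rejected by at least $j$ hospitals, and }\Nmax\le k\bigr)\le e^{-j/k}.
\]
In particular, $\prob(\Nmax\le k)\le(n+1)e^{-n/k}$.
\end{lemma}

\begin{proof}
Condition on the doctors' lists. Before the algorithm starts, deal the top card of every deck to $d$. The other doctors get their cards as they propose. Suppose that $h$ rejects $d$ at some point and that $N_h\le k$. The doctors who propose to $h$ include $d$, so they hold exactly the top $N_h$ cards, and one of them beats $d$. Hence \emph{the top card of $h$'s deck is not the smallest of its top $k$ cards}.

This last event depends only on $h$'s deck and has probability $1-1/k$. The event in the lemma forces it at each of the $j$ favourite hospitals of $d$. The decks are independent, so the probability is at most $(1-1/k)^j\le e^{-j/k}$. The second claim follows by a union bound, since some doctor is rejected by all $n$ hospitals.
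\end{proof}

\subsection{Observation 3}

If one hospital receives many proposals, then so do all the others.

\begin{lemma}\label{lem:coins}
For every positive integer $k$,
\[
\prob\bigl(\Nmin\le k\text{ and }\Nmax\ge3k\bigr)\le n^2e^{-k/6}.
\]
\end{lemma}

\begin{proof}
Fix distinct hospitals $h$ and $h'$. They occupy two positions on each doctor's list. Reveal all preferences except, for each doctor, which of $h$ and $h'$ has the earlier position. These unrevealed choices are independent fair coins, and the algorithm does not need a doctor's coin until that doctor is about to propose to the earlier position. We may therefore toss an infinite sequence of fair coins in advance, and give the next unused coin to each doctor who reaches this point. On heads the doctor proposes to $h$, and on tails to $h'$.

Let $S_m$ be the number of heads among the first $m$ coins. Let $C$ be the number of coins used, that is, the number of doctors who propose to at least one of $h$ and $h'$. Then
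\begin{equation}\label{eq:coins}
C\ge N_{h'}\qquad\text{and}\qquad N_h\ge S_C .
\end{equation}
So $N_{h'}\ge3k$ and $N_h\le k$ together imply $S_{3k}\le k$. By~\eqref{eq:hoeffding} with $m=3k$ and $t=k/2$, this has probability at most $e^{-k/6}$. A union bound over the ordered pairs $(h,h')$ finishes the proof.
\end{proof}

\subsection{Observation 4}

Once every hospital has received many proposals, the algorithm soon stops.

\begin{lemma}\label{lem:min}
For all positive integers $k$ and $t$,
\[
\prob(\Nmin>k+t)\le\exp\bigl(-t\,e^{-n/k}\bigr).
\]
\end{lemma}

\begin{proof}
Condition on the doctors' lists. When a card is dealt, reveal only how it compares with the earlier cards from its deck, as this is all the algorithm uses. Given the past, a hospital that has had $i$ proposals then rejects its next proposer on arrival with probability $i/(i+1)$.

Consider the first moment at which every hospital has had at least $k$ proposals. (If there is no such moment, then $\Nmin<k$.) At that moment some hospital $h^*$ has had exactly $k$. From then on all hospitals are matched, so exactly one doctor is unmatched at any time. Divide the rest of the run into \emph{turns}. In a turn, the unmatched doctor proposes until it is accepted or has no hospital left to try. In the second case the algorithm stops.

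A turn contains at most $n$ proposals. Hence, given the past, it is the last turn with probability at least $(k/(k+1))^n\ge e^{-n/k}$. A turn brings $h^*$ at most one proposal, so $\Nmin>k+t$ requires more than $t$ turns. This has probability at most $(1-e^{-n/k})^t\le\exp(-t\,e^{-n/k})$.
\end{proof}

The four observations now give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lfloor n/(6\log n)\rfloor$ and $K=\lceil 2n/\log n\rceil$. By Lemmas~\ref{lem:max} and~\ref{lem:min},
\[
\prob(\Nmax\le3k)\le\frac{n+1}{n^2}=o(1)
\qquad\text{and}\qquad
\prob(\Nmin>2K)\le e^{-K/\sqrt n}=o(1).
\]
Lemma~\ref{lem:coins}, applied once with $k$ and once with $2K$, then shows that a.a.s.
\begin{equation}\label{eq:range}
k<\Nmin\le\Nmax<6K .
\end{equation}
Both $k$ and $6K$ have order $n/\log n$. Thus a.a.s.\ $A_D(\mu)=\Theta(n/\log n)$ by~\eqref{eq:count}, and $A_H(\mu)=\Theta(\log n)$ by Lemma~\ref{lem:ranks}.
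\end{proof}

\subsection{Observation 5}

The proof of Theorem~\ref{thm:main} is complete, and we turn to the constants. The comparison in Observation~3 loses a constant factor because a doctor may propose to both $h$ and $h'$. In fact few doctors do so.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put
\[
L=\frac{n}{\log n},\qquad
j=\left\lceil\frac{n}{(\log n)^{2/3}}\right\rceil,\qquad
\Delta=\frac{n}{(\log n)^{4/3}}=o(L).
\]
Let $Z$ be the number of doctors who are rejected by at least $j$ hospitals. With $K$ as above, Lemma~\ref{lem:max} gives
\[
\E\bigl(Z\cdot\mathbf 1_{\{\Nmax\le6K\}}\bigr)\le(n+1)e^{-j/(6K)}
=n\exp\bigl(-\Omega((\log n)^{1/3})\bigr)=o(\Delta).
\]
By Markov's inequality and~\eqref{eq:range}, a.a.s.\ $Z\le\Delta$. A doctor not counted by $Z$ proposes only to hospitals among its top $j$.

Fix distinct hospitals $h$ and $h'$, and define $C$ and $S_m$ as in the proof of Lemma~\ref{lem:coins}. Let $Y$ be the number of doctors who have both $h$ and $h'$ among their top $j$. This variable is binomial with $n+1$ trials and mean at most $(n+1)(j/n)^2=(1+o(1))\Delta$. By~\eqref{eq:hoeffding}, except with probability $(n+2)\exp(-\Omega(\Delta^2/n))=o(n^{-2})$, we have $Y\le2\Delta$ and $S_m\ge m/2-\Delta$ for all $m\in[n+1]$. By~\eqref{eq:coins}, the latter implies $N_h\ge C/2-\Delta$. So a.a.s.\ the inequalities $Y\le2\Delta$ and $C\le 2N_h+2\Delta$ hold for all pairs $(h,h')$ at once.

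At most $Y+Z$ doctors propose to both $h$ and $h'$. Hence a.a.s., for all pairs,
\[
N_h+N_{h'}\le C+Y+Z\le 2N_h+5\Delta .
\]
That is, a.a.s.\ $\Nmax-\Nmin\le5\Delta=o(L)$.

Now fix $\varepsilon\in(0,1)$. Lemma~\ref{lem:max} with $k=\lfloor(1-\varepsilon)L\rfloor$ gives
\[
\prob\bigl(\Nmax\le(1-\varepsilon)L\bigr)\le(n+1)\,n^{-1/(1-\varepsilon)}=o(1).
\]
Lemma~\ref{lem:min} with $k=\lceil(1+\varepsilon)L\rceil$ and $t=\lceil\varepsilon L\rceil$ gives
\[
\prob\bigl(\Nmin>(1+2\varepsilon)L+2\bigr)\le\exp\bigl(-\varepsilon L\,n^{-1/(1+\varepsilon)}\bigr)=o(1).
\]
As $\varepsilon$ is arbitrary, a.a.s.\ both $\Nmin$ and $\Nmax$ equal $(1+o(1))L$. The estimates for $A_D(\mu)$ and $A_H(\mu)$ follow from~\eqref{eq:count} and Lemma~\ref{lem:ranks}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKL17}
I.~Ashlagi, Y.~Kanoria, and J.~Leshno.
Unbalanced random matching markets: the stark effect of competition.
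\emph{Journal of Political Economy}, 125(1):69--98, 2017.

\bibitem{CT22}
L.~Cai and C.~Thomas.
The short-side advantage in random matching markets.
In \emph{Symposium on Simplicity in Algorithms (SOSA)}, 2022.
We refer to arXiv:1910.04406, version of March 2021.

\bibitem{GS62}
D.~Gale and L.~Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{KMQ21}
Y.~Kanoria, S.~Min, and P.~Qian.
The competition for partners in matching markets.
arXiv:2006.14653.

\bibitem{KMP90}
D.~Knuth, R.~Motwani, and B.~Pittel.
Stable husbands.
\emph{Random Structures \& Algorithms}, 1(1):1--14, 1990.

\bibitem{MPV25}
S.~Mauras, P.~Pra\l{}at, and A.~Vetta.
A direct proof of the short-side advantage in random matching markets.
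\emph{Games and Economic Behavior}, pages 53--61, 2025.
doi:10.1016/j.geb.2025.08.013; arXiv:2501.05574.

\bibitem{MW71}
D.~McVitie and L.~Wilson.
The stable marriage problem.
\emph{Communications of the ACM}, 14(7):486--490, 1971.

\bibitem{Pit89}
B.~Pittel.
The average number of stable matchings.
\emph{SIAM Journal on Discrete Mathematics}, 2(4):530--549, 1989.

\bibitem{Pit19}
B.~Pittel.
On likely solutions of the stable matching problem with unequal numbers of men and women.
\emph{Mathematics of Operations Research}, 44(1):122--146, 2019.
arXiv:1701.08900.

\bibitem{PS24}
A.~Potukuchi and S.~Singh.
Unbalanced random matching markets with partial preferences.
arXiv:2402.09667, 2024.

\bibitem{Wil72}
L.~Wilson.
An analysis of the stable marriage assignment algorithm.
\emph{BIT Numerical Mathematics}, 12(4):569--575, 1972.

\end{thebibliography}

\end{document}
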